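\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{discussion}[theorem]{Discussion}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\Ent}{\mathrm{H}}

\begin{document}

\title{A Short Likelihood Proof of the Hash-and-Forward Region for the Separated Two-Way Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the separated two-way relay (TWR) channel, in which two nodes exchange messages only through a relay node (RN). The channel is memoryless, with finite alphabets and full-duplex nodes. For a degraded downlink, Y\i{}lmaz and Knopp gave a rate region achievable by hash-and-forward (HF) relaying.

We give a short, self-contained proof of their theorem. The RN hashes its observation directly to a channel input, and the nodes decode by maximum likelihood. The error analysis consists of one conditional expectation, Markov's inequality and the law of large numbers. It uses no typical sets, no lists and no auxiliary coding lemma. The same computation proves a known region that contains theirs and does not require degradedness.
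\end{abstract}

\section{Introduction}

\subsection{Related Work on Hash-and-Forward Relaying}

HF relaying was introduced by Cover and Kim \cite{cover_kim} for a class of deterministic relay channels. Y\i{}lmaz and Knopp \cite[Theorem~3]{yilmaz_knopp} applied it to the separated TWR channel with a noisy uplink (UL) and a degraded downlink (DL). Their RN bins the typical UL outputs on two levels and sends the bin indices with a superposition code for the broadcast channel (BC). Each node recovers its indices, lists the sequences in the bin, and searches the list by joint typicality.

Their region also follows from more general compress-and-forward results, by leaving the observation of the RN unquantized. Schnurr, Stanczak and Oechtering \cite{schnurr} obtained such a result by joint decoding for the half-duplex channel; see also \cite[Sec.~III-A]{heindlmaier}. Noisy network coding \cite[Theorem~2]{nnc} gives the full-duplex version, using message repetition and typicality decoding over many blocks. Zhong and Vu \cite{zhong_vu} decode with a delay of one block, under extra constraints on the compression rate, and analyze five error events.

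A relay can also map its observation directly to a random codeword, as in Avestimehr, Diggavi and Tse \cite{adt}. Tuncel \cite{tuncel} used such a map in place of binning for broadcasting with side information. Ong and Johnson \cite[Sec.~V]{ong_johnson} used it to give a simple typicality proof for TWR channels whose UL is deterministic.

The closest analysis without typicality is that of Liu and Li \cite[Corollaries~6 and~7]{liu_li}. Their one-shot decoder sums over the unknown relay variable, with weights inversely proportional to ranks in an exponential process. Their proof applies the generalized Poisson matching lemma \cite{li_anantharam} twice, once through a refinement lemma for these weights.

\subsection{Contributions}

The contribution of this paper is a simpler proof. The region of Theorem~\ref{th:hf} and the direct relay map are known from the work above.

Even without quantization or layering, a typicality proof counts the plausible observations of the RN and makes separate packing estimates for the UL and the DL. We work instead with the end-to-end likelihood of a message. This is a sum, over all observations of the RN, of a UL factor times a DL factor. For a wrong message the two factors are conditionally independent, and the means of the UL factors add up to one. There is therefore nothing to count, and both constraints on each rate come from a single expectation.

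Applying Markov's inequality to likelihoods is classical in point-to-point coding \cite{gallager}. Keeping the transmitted term of a random sum and averaging the others is also the idea behind the one-shot technique of Yassaee, Aref and Gohari \cite{yassaee}. No result from these papers is assumed in the proof.

\section{Information-Theoretic System Model}\label{sec:model}

We use the model of \cite{yilmaz_knopp}. Nodes 1 and 2 have inputs $X_{12},X_{21}$ and outputs $Y_1,Y_2$. The RN has input $X_R$ and output $Y_R$. All alphabets are finite, all three nodes are full-duplex, and the channel is memoryless with law
\begin{equation}\label{eq:channel}
p(y_R|x_{12},x_{21})\,q(y_1,y_2|x_R).
\end{equation}
In \cite{yilmaz_knopp} the two DL outputs are conditionally independent given $X_R$, which we do not need. We write $p$ for UL distributions and $q$ for DL distributions. Applied to sequences, these letters denote the corresponding product distributions. Logarithms are binary, and $[t]^+=\max\{t,0\}$.

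The messages $W_{12}$ and $W_{21}$ are independent and uniform. Node $a$ encodes $W_{ab}$, and estimates $W_{ba}$ from its outputs and its own message. Our encoders at nodes 1 and 2 ignore the DL. Each input of the RN is a function of its strictly earlier outputs.

A pair $(R_{12},R_{21})$ of nonnegative rates is \emph{achievable} if, for every $\delta>0$ and every sufficiently large length, some code has rates at least $R_{12}-\delta$ and $R_{21}-\delta$ and average error probability at most $\delta$. The set of achievable pairs is thus closed.

\section{Forwarding at the Relay Node}

We first recall the DL rates in terms of which the region of \cite{yilmaz_knopp} is stated. We then prove the HF theorem.

\subsection{Rates of the Degraded BC}\label{sec:bc}

The DL is \emph{degraded} if $q(y_2|x_R)$ is the composition of $q(y_1|x_R)$ with some channel from $Y_1$ to $Y_2$. For such a DL and a distribution $q(u,x_R)$, where $U\to X_R\to(Y_1,Y_2)$ is a Markov chain, put
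\begin{subequations}\label{eq:bc}
\begin{align}
R_{R,2}&=\MI(U;Y_2),\\
R_{R,1}&=\MI(X_R;Y_1|U)+\MI(U;Y_2).
\end{align}
\end{subequations}
Data processing gives $\MI(U;Y_2)\leq\MI(X_R;Y_2)$ and $\MI(U;Y_2)\leq\MI(U;Y_1)$. Since $\MI(X_R;Y_1|U)+\MI(U;Y_1)=\MI(X_R;Y_1)$, we obtain
\begin{equation}\label{eq:dominate}
R_{R,k}\leq\MI(X_R;Y_k),\qquad k=1,2.
\end{equation}
Convex combinations of the pairs \eqref{eq:bc} are also allowed in \cite{yilmaz_knopp}. They satisfy \eqref{eq:dominate} for the corresponding mixture of the distributions $q(x_R)$, because mutual information is concave in the input distribution.

\subsection{Hash-and-Forward Relaying with Likelihood Decoding}

\begin{theorem}\label{th:hf}
Consider the finite-alphabet, full-duplex TWR channel \eqref{eq:channel}. Fix an input distribution $p(x_{12})p(x_{21})q(x_R)$, and let $H_R=\Ent(Y_R|X_{12},X_{21})$. HF relaying achieves every nonnegative pair with
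\begin{subequations}\label{eq:region}
\begin{align}
R_{12}\leq\min\big\{&\MI(X_{12};Y_R|X_{21}),\notag\\
&[\MI(X_R;Y_2)-H_R]^+\big\},\label{eq:region12}\\
R_{21}\leq\min\big\{&\MI(X_{21};Y_R|X_{12}),\notag\\
&[\MI(X_R;Y_1)-H_R]^+\big\}.
\end{align}
\end{subequations}
In particular, for a degraded DL and $(R_{R,1},R_{R,2})$ as in Section~\ref{sec:bc}, it achieves the region of \cite[Theorem~3]{yilmaz_knopp}, namely the closure of the set of nonnegative pairs with
\begin{subequations}\label{eq:yk}
\begin{align}
R_{12}&\leq\min\big\{\MI(X_{12};Y_R|X_{21}),[R_{R,2}-H_R]^+\big\},\\
R_{21}&\leq\min\big\{\MI(X_{21};Y_R|X_{12}),[R_{R,1}-H_R]^+\big\}.
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
By \eqref{eq:dominate}, it suffices to treat \eqref{eq:region}. By closure, we may assume that each rate is either zero or strictly below its bound. We first consider $n$ uses of the UL followed by $n$ uses of the DL.

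\emph{Code.} Let $M_{ab}=\lceil2^{nR_{ab}}\rceil$. Draw $M_{12}$ codewords $A_w$ for node 1, $M_{21}$ codewords for node 2, and a hash value $h(y)\in\mathcal{X}_R^n$ for every $y\in\mathcal{Y}_R^n$. All letters are drawn independently, from $p(x_{12})$, $p(x_{21})$ and $q(x_R)$ respectively.

Nodes 1 and 2 send the codewords $A$ and $B$ of their messages. The RN receives $Y$ and sends $C=h(Y)$. Node 2 receives $Z$ and, knowing $B$, chooses a message $w$ that maximizes the likelihood
\begin{equation}\label{eq:likelihood}
L(w)=\sum_{y\in\mathcal{Y}_R^n}p(y|A_w,B)\,q(Z|h(y)).
\end{equation}
Node 1 decodes in the same way.

\emph{Error probability.} Fix the two messages, with $W_{12}=m$, and let $T=(A,B,Y,C,Z)$. The probability that $T=(a,b,y,c,z)$, that $A_w=a_w$ for all $w\neq m$, and that $h(y')=c_{y'}$ for all $y'\neq y$, is
\[
p(a)p(b)p(y|a,b)\,q(c)q(z|c)\prod_{w\neq m}p(a_w)\prod_{y'\neq y}q(c_{y'}).
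\]
Thus $T$ consists of $n$ independent copies of $(X_{12},X_{21},Y_R,X_R,Y_2)$. Moreover, given $T$, these unused codewords and hash values are independent and keep their original distributions.

For the true message, keep only the term $y=Y$ of \eqref{eq:likelihood}. Almost surely,
\begin{equation}\label{eq:true}
L(m)\geq p(Y|A,B)\,q(Z|C)>0.
\end{equation}
For $w\neq m$, average over $A_w$ and over $h(y)$ for $y\neq Y$:
\begin{align}
\mathbb{E}[L(w)\,|\,T]&=p(Y|B)\,q(Z|C)+\sum_{y\neq Y}p(y|B)\,q(Z)\notag\\
&\leq p(Y|B)\,q(Z|C)+q(Z).\label{eq:false}
\end{align}
An error at node 2 requires $\sum_{w\neq m}L(w)\geq L(m)$. By \eqref{eq:true}, \eqref{eq:false} and Markov's inequality,
\begin{align}
&\Pr\{\hat W_{12}\neq m\,|\,T\}\notag\\
&\leq(M_{12}-1)\left[\frac{p(Y|B)}{p(Y|A,B)}+\frac{q(Z)}{q(Z|C)\,p(Y|A,B)}\right].\label{eq:main}
\end{align}

Each fraction in \eqref{eq:main} is a product of $n$ i.i.d.\ factors taking finitely many positive values. By the law of large numbers, the logarithms of the two fractions, divided by $n$, converge in probability to
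\[
-\MI(X_{12};Y_R|X_{21})\quad\text{and}\quad-\big(\MI(X_R;Y_2)-H_R\big).
\]
If $R_{12}=0$, the right side of \eqref{eq:main} is zero. Otherwise it tends to zero in probability, since $M_{12}-1\leq2^{nR_{12}}$ and \eqref{eq:region12} is strict. The left side is at most one, so its mean tends to zero. This convergence is uniform in the messages, because the law of $T$ does not depend on them.

The same argument applies to node 1, with the same random code. Hence some realization of the code has total average error probability $\epsilon_n\to0$.

\emph{Causality.} Use this realization for $K$ message pairs over $K+1$ blocks of length $n$, with fixed inputs on idle links. Pair $k$ is sent in block $k$, and the RN sends the resulting hash value in block $k+1$. The RN is then strictly causal, and by \eqref{eq:channel} each pair undergoes exactly the transmission analyzed above. The error probability is at most $K\epsilon_n$, and the rates are at least $\frac{K}{K+1}R_{ab}$. Other lengths are reached by adding at most $K$ idle symbols. Letting $n\to\infty$ and then $K\to\infty$ completes the proof.
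\end{proof}

\begin{discussion}
The derivation of \eqref{eq:main} does not use the product form of $p$ or $q$, so it also covers the two-level RN of \cite{yilmaz_knopp}. Let $h(y)$ be a uniform pair of bin indices $(i,j)$, where, up to rounding, the pair takes $2^{nR_{R,1}}$ values and $j$ takes $2^{nR_{R,2}}$ values. Let $Z=(i,j)$ at node 1 and $Z=j$ at node 2. Then $q(Z)/q(Z|C)=2^{-nR_{R,k}}$ at node $k$, and \eqref{eq:main} yields \eqref{eq:yk} directly. A BC code that delivers these indices adds at most its own error probability.
\end{discussion}

\begin{discussion}
Suppose that $\MI(X_R;Y_2)\geq\Ent(Y_R|X_{21})$ and $\MI(X_R;Y_1)\geq\Ent(Y_R|X_{12})$. Then only the UL terms in \eqref{eq:region} matter. For the chosen inputs we obtain Shannon's inner bound for the two-way channel with common output $Y_R$ \cite{shannon}, as observed in \cite{yilmaz_knopp} for a symmetric DL.

For an asymmetric DL, \eqref{eq:region} can be strictly larger than \eqref{eq:yk}. Take binary inputs, $Y_R=X_{12}\oplus X_{21}$ and $Y_1=X_R$, and let $Y_2$ be $X_R$ erased with probability $1/2$. With uniform inputs, \eqref{eq:region} contains $(1/2,1)$. Since $\MI(U;Y_2)=\MI(U;X_R)/2$, every pair in \eqref{eq:yk} has $R_{12}+R_{21}\leq\Ent(X_R)\leq1$.
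\end{discussion}

\begin{discussion}
The bracket in \eqref{eq:main} also appears when \cite[Corollary~7]{liu_li} is specialized to an unquantized relay observation, with $B$ as side information at the decoder. Its coefficient there is $M_{12}\big(1+n\ln(|\mathcal{Y}_R||\mathcal{X}_R|)\big)$, where the logarithmic factor comes from normalizing the rank weights. With the channel likelihoods as weights, that factor disappears along with the matching and refinement lemmas. The result of \cite{liu_li} is more general in that it allows quantization.
\end{discussion}

\section{Conclusions}

We proved the HF theorem of Y\i{}lmaz and Knopp for the finite-alphabet, full-duplex separated TWR channel, without using degradedness in the coding argument. The proof compares one term of the likelihood of the true message with the mean likelihood of a wrong one. In that mean, the actual observation of the RN produces the UL constraint, and all other observations together produce the DL constraint. The penalty $\Ent(Y_R|X_{12},X_{21})$ comes from the weight $p(Y|A,B)$ of the one term that is kept.

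\end{document}
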